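# Unconditional learning hardness of random Lindbladian ensembles: exponentially small tolerance and the sharp query exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much do expectation values reveal about a randomly drawn open-system dynamics? Cheng and Bao introduced spherical and product ensembles of Lindbladians with $M$ random couplings, and derived a lower bound $\exp(cM\tau^2/L^2)$ on the number of statistical queries of tolerance $\tau$ needed to learn them. Here $L$ is the time-integrated disorder strength. Their bound rests on a Porter–Thomas-type hypothesis and is trivial for $\tau\le L/\sqrt M$. We prove three unconditional results. First, we construct local, purely dissipative ensembles of both types that require $e^{cM}$ queries even at tolerance $e^{-cM}$ and error $1-e^{-cM}$. Each query may use ancillas and any fixed number of calls to the channel. Second, for lattice Lindbladians with random dissipation rates we prove the bound $\exp(cM\tau^2/\epsilon^2)$ at constant error $\epsilon$ and typical constant times. Third, the output distribution of every ensemble has high-accuracy query complexity $\exp(\Theta(r\tau^2/\epsilon^2))$ up to a polynomial factor, where $r$ is the rank of its linear response.

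## I. Introduction

Random ensembles are the usual way to make precise the idea that typical many-body dynamics is complex. One measure of this complexity is the cost of learning the dynamics from expectation values. The statistical query (SQ) model [Fel17] formalizes such access for output distributions, and the QPStat model [WD25, WD24] does so for channels.

For closed systems, hardness in these models is very robust. The output distributions of sufficiently deep random circuits need exponentially many queries even when the answers are exponentially accurate [NIS+25]. Related bounds hold for random unitary channels [WD24] and for states from the circular ensembles [Wes26].

For open systems, most recent work concerns sample access. Local Lindbladians can be learned efficiently from short evolutions [LTW26, ACG+26], while coarse time resolution can make sparse Lindbladians exponentially costly to learn [IRG+26]. The closest work to ours is that of Cheng and Bao [CB26]. They perturb a reference generator along $M$ directions of norm at most $C_G$, with total amplitude $\delta$. From concentration of measure they obtain the SQ and QPStat bound

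$$q\gtrsim \exp(cM\tau^2/L^2),\qquad L=t\delta C_G. \tag{1.1}$$

To our knowledge this is the best average-case bound for these ensembles. It has two limitations.

First, it assumes that the output distribution stays a constant distance from its ensemble mean. The channel version is printed without such a hypothesis, but needs one, since a concentrated ensemble can be learned with no queries. The hypothesis is tested in [CB26] in a model with zero reference generator, where about half of the rates are negative. Second, (1.1) is trivial at tolerance $L/\sqrt M$, which for constant $L$ costs only $O(M)$ shots per query.

Our contributions are the following.

1. **Hardness at exponentially small tolerance.** For a suitable local reference generator, both ensembles need $e^{cM}$ queries of tolerance $e^{-cM}$. The order of the tolerance exponent and of the disorder strength is optimal.
2. **Unconditional hardness for lattice models.** For random local dissipation rates we replace the exponent $M\tau^2/L^2$ by $M\tau^2/\epsilon^2$, and we locate the disorder strength at which hardness begins.
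3. **The sharp exponent for every ensemble.** At high accuracy we prove matching lower and upper bounds for output distributions, with no assumption on the generator, time, input or measurement.

Sec. II summarizes the results and Sec. III discusses them. Sec. IV collects the tools. Secs. V–VII prove the three results in turn.

## II. Summary of results

### A. Setup

Write $\mathcal D[J](\rho)=J\rho J^\dagger-\frac12\{J^\dagger J,\rho\}$. Generators of quantum Markov semigroups are called GKSL generators.

**Definition 1 (Random Lindbladian ensembles, cf. [CB26]).** Fix a GKSL generator $\mathcal L_{\rm ref}$, Hermiticity-preserving maps $G_1,\dots,G_M$ with $M\ge2$, and $w>0$. Put

$$\mathcal L(\theta)=\mathcal L_{\rm ref}+\sum_{j=1}^M\theta_jG_j,\qquad \theta=wz .$$

In the *product ensemble*, $z$ is uniform on $[-1,1]^M$. In the *spherical ensemble*, $z$ is uniform on the sphere of radius $\sqrt M$. The prior $\mu$ is the law of $\theta$ conditioned on a set $\Theta$ of positive probability on which $\mathcal L(\theta)$ is GKSL. The normalization of [CB26] is $w=\delta/M$.

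For a fixed time $t$, let $E_\theta=e^{t\mathcal L(\theta)}$. An input $\rho_{\rm in}$ and a finite POVM $\{M_x\}_{x\in X}$ define $P_\theta(x)=\operatorname{Tr}[M_xE_\theta(\rho_{\rm in})]$.

**Definition 2 (Queries and learners).** An *SQ query* is a function $\varphi:X\to[-1,1]$. Its value is $P_\theta[\varphi]=\sum_x\varphi(x)P_\theta(x)$. A *$K$-use query* is any quantum experiment that applies $E_\theta$ at most $K$ times and outputs a number in $[-1,1]$. Ancillas and intermediate operations are allowed, and the value is the expected output. One-use queries include all SQ and QPStat queries. The oracle returns the value up to an additive error $\tau$.

An *$(\alpha,\beta)$-learner* knows everything except $\theta$ and makes at most $q$ adaptive queries. For all $\theta$ in a set of $\mu$-measure at least $\beta$, and for every valid oracle, it outputs with probability at least $\alpha$ a distribution $H$ with $d_{\rm TV}(H,P_\theta)\le\epsilon$. Channel learners are defined in the same way, with $d_\diamond=\frac12\|\cdot\|_\diamond$.

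A channel learner also learns $P_\theta$. A lower bound for learning $P_\theta$ from one-use queries therefore covers both the SQ task and the QPStat task of [CB26].

### B. Learning hardness

**Theorem 1 (Exponentially small tolerance (informal)).** Fix $\delta>0$ and $K$. There are spherical and product ensembles of local, bounded-degree dephasing Lindbladians on $M$ qubits, with $w=\delta/M$ and $t=M$, for which every learner using $K$-use queries needs

$$q+1\ge\alpha\beta\,e^{cM},\qquad\text{even if }\tau=e^{-cM}\text{ and }\epsilon=1-e^{-cM}.$$

The same holds with nearest-neighbour terms on at most three qubits, on a square lattice of $2M^2$ qubits.

The precise statement is Theorem 4. Proposition 1 is a converse.

**Theorem 2 (Lattice models (informal)).** Consider a finite-range lattice Lindbladian with $M$ random rates $g+\theta_j$, a product input and a product measurement. Suppose that a constant fraction of the dissipators affects the measurement to first order in time. For most constant times, and for all $\epsilon\le c\min(1,w\sqrt M)$, learning takes $\exp(\Omega(M\tau^2/\epsilon^2))$ one-use queries. For $\epsilon\ge Cw\sqrt M$ it takes none.

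The precise statement is Theorem 5.

**Theorem 3 (Sharp exponent (informal)).** Take any ensemble, and let $r$ be the generic rank of the differential of $\theta\mapsto P_\theta$. For fixed $\tau/\epsilon\le1/16$ and small $\epsilon$, the optimal number of SQ queries satisfies

$$\ln q=\Theta(r\tau^2/\epsilon^2)+O(\ln r).$$

The precise statement is Theorem 6.

## III. Discussion and outlook

The results identify two sources of hardness. One is dimension: a bounded query sees only one direction of a small parameter change, while the error counts all directions. By Theorem 3 this effect is always present, and at high accuracy it is the only one. Polynomially many queries then suffice exactly when $\tau/\epsilon=O(\sqrt{\ln r/r})$.

The other source is masking. Fast correlated noise erases all low-weight information about slow noise, and what remains looks uniform although it has low entropy. This effect survives exponentially accurate answers.

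Each theorem has a restriction. Theorem 1 uses a specially chosen reference generator and a growing time. Theorem 2 excludes a small set of times. In Theorem 3 the accuracy threshold depends on the ensemble, and only distributions are treated. Our upper bounds count queries and make no claim about running time. It remains open whether generic chaotic reference dynamics produces the masking of Theorem 1.

## IV. Preliminaries

### A. Conventions and quoted results

We write $|v|$ for the Euclidean norm and $O_f=\sum_xf(x)M_x$. The positive constants $c,C$ may change from line to line. We use the following results.

**(F1) Concentration [Led01].** Let $F$ be 1-Lipschitz. For a standard Gaussian vector $Z$, each tail of $F(Z)-\mathbb EF(Z)$ at level $u$ has probability at most $e^{-u^2/2}$. If $V$ is uniform on $[-\rho/\sqrt M,\rho/\sqrt M]^M$, or on a sphere of radius $\rho$ in $\mathbb R^{M-1}$, then $\Pr[|F(V)-\mathbb EF(V)|\ge u]\le2e^{-cMu^2/\rho^2}$. For $z$ uniform on the sphere of radius $\sqrt M$ in $\mathbb R^M$, $\Pr[|z_j|>u]\le2e^{-u^2/2}$.

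**(F2) Good sparse codes [Gal63].** For every $\eta>0$ there are $k_0$ and $\Delta>0$ such that, for all large $n$, some binary code of length $n$ and distance at least $\Delta n$ is defined by at most $\eta n$ parity checks. Each check has weight at most $k_0$, and each bit lies in at most $k_0$ checks. (Divisibility conditions on $n$ are removed by fixing boundedly many bits to zero.)

**(F3) Local limit theorem [Pet75, Ch. VII].** Let $f_l$ be the density of a sum of $l$ i.i.d. variables with mean 1 and finite positive variance. If some $f_l$ is bounded, then $\sqrt Mf_M(M)$ has a positive limit.

**(F4) Quasi-locality [BK12].** Consider a Lindbladian on $\mathbb Z^\nu$ whose terms have bounded norm, range and degree. Let $t\le T$, and let $O$ be supported on boundedly many sites. Deleting the terms farther than $\ell$ from that support changes $e^{t\mathcal L^\dagger}(O)$ by at most $Ce^{-c\ell}\|O\|$.

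**(F5) Lewis position [Lew78].** Every $r$-dimensional subspace of $\mathbb R^X$ is the range of a map $(Av)(x)=\langle a_x,v\rangle$ on $\mathbb R^r$ with $\sum_{a_x\ne0}a_xa_x^{\mathsf T}/|a_x|=I$.

**(F6) Linear-size sparsifiers [RR26, Theorem 1].** For every $r$-dimensional subspace $\mathcal V\subset\mathbb R^X$ there is a linear map $S:\mathcal V\to\mathbb R^m$ with $\frac12\|f\|_1\le\|Sf\|_1\le\|f\|_1$ and $m\le Cr$, where $C$ is absolute.

### B. An average-case lower bound with side information

The next lemma is the usual reference-answer argument [Fel17, NIS+25]. We let the reference depend on a hint $Y$.

**Lemma 1 (Lower-bound template).** Let $(\theta,Y)$ be jointly distributed, and let $\mathcal G$ be an event on which $\theta\in\Theta$. Assume that $\Pr[\mathcal G,\ \theta\in A]\ge\mu(A)-\gamma_0$ for all measurable $A\subset\Theta$. Assume also that there are numbers $a_y(\varphi)$ such that, for every $y$, every query $\varphi$ and every distribution $H$,

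$$\Pr[\mathcal G,\ d_{\rm TV}(P_\theta,H)\le\epsilon\mid Y=y]\le\gamma_1,$$

$$\Pr[\mathcal G,\ |\mathrm{value}_\theta(\varphi)-a_y(\varphi)|>\tau\mid Y=y]\le\gamma_2 .$$

Then every $(\alpha,\beta)$-learner satisfies $\alpha\beta\le\gamma_0+\gamma_1+q\gamma_2$.

*Proof.* Let the oracle answer $a_Y(\varphi)$ whenever this is valid, and the exact value otherwise. With probability at least $\alpha\beta-\gamma_0$, the event $\mathcal G$ occurs and the learner succeeds.

Now fix $y$ and the learner's coins, and run the learner on the answers $a_y$. This determines at most $q$ queries and a hypothesis $H$, none of which depends on $\theta$. The real run differs from this one only if one of those answers is invalid. So the same probability is at most $\gamma_1+q\gamma_2$. ∎

## V. Hardness at exponentially small tolerance

### A. Correlated-dephasing ensembles

**Definition 3 (Correlated-dephasing ensemble).** Take $N$ qubits, $M$ of which are marked and numbered $1,\dots,M$. For $u\in\mathbb F_2^N$ let $\sigma^z_u=\prod_i(\sigma^z_i)^{u_i}$. Given $\mathcal U\subset\mathbb F_2^N$ and $g,\delta>0$, put $w=\delta/t$ and

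$$\mathcal L(\theta)=\sum_{u\in\mathcal U}\mathcal D[\sigma_u^z]+\sum_{j=1}^M\frac{g+\delta z_j}{t}\,\mathcal D[\sigma_j^z].$$

The set $\Theta$ is defined by $g+\delta z_j\ge0$ for all $j$. The input is $|+\rangle^{\otimes N}$, and each qubit is measured in the basis $|\pm\rangle$.

All terms commute, and $e^{s\mathcal D[\sigma_u^z]}$ applies $\sigma^z_u$ with probability $(1-e^{-2s})/2$. Hence

$$E_\theta(\rho)=\sum_xP_\theta(x)\,\sigma_x^z\rho\,\sigma_x^z .\tag{5.1}$$

The string $x$ is a sum of independent contributions. Marked bit $j$ is flipped with probability $p_j=(1-e^{-2(g+\delta z_j)})/2$, and each $u\in\mathcal U$ is added with probability $(1-e^{-2t})/2$.

### B. Sparse hashing across an entropy gap

The next proof combines several ideas from cryptography. Hashing to a length between two entropies is the strategy of [HILL99]. The Fourier estimate is the dual form of the leftover hash lemma [TH13, PB23]. Combining a good code with local random functions goes back to [IKOS08].

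Let $U$ be the uniform distribution on $\mathbb F_2^n$, and $U_W$ the uniform distribution on a subspace $W$.

**Lemma 2 (Uniform moments without uniformity).** Fix $K$ and a probability density on $(0,\frac12)$. Let $p_1,\dots,p_n$ be i.i.d. with this density, and let $Q_p=\bigotimes_j\mathrm{Bernoulli}(p_j)$. There are $k$ and $c_1>0$ such that, for all large $n$, some set $\mathcal U\subset\mathbb F_2^n$ has the following properties. It has at most $n$ elements, each of weight at most $k$, and each coordinate lies in the support of at most $k$ of them. With $W=\operatorname{span}\mathcal U$ and $\widetilde P_p=Q_p*U_W$,

- **(a)** $\|\mathbb E\,\widetilde P_p^{\otimes2K}-U^{\otimes2K}\|_1\le e^{-c_1n}$;
- **(b)** $\mathbb E[1-d_{\rm TV}(\widetilde P_p,H)]\le e^{-c_1n}$ for every distribution $H$.

*Proof.* *Step 1: The entropy gap.* Given $p$, draw $2K$ independent strings from $Q_p$. Call the first one $x$ and the list of the others $s$. Let $s_j$ be the list of their $j$-th bits, and let $Q_s$ be the law of $x$ given $s$ alone. The triples $(p_j,x_j,s_j)$ are i.i.d., so $Q_s$ is a product measure.

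With $h$ the binary entropy in bits, put

$$h_0=\mathbb E\,h(p_1),\qquad h_1=\mathbb E\,h(\mathbb E[p_1\mid s_1]).$$

The variable $p_1$ has a density, so it is not a function of $s_1$. Strict concavity gives $h_1>h_0$. Set $\eta=(h_1-h_0)/8$.

Both $-\log_2Q_s(x)$ and $-\log_2Q_p(x)$ are sums of $n$ i.i.d. nonnegative variables, with means $h_1$ and $h_0$ respectively. Each summand $\Xi$ satisfies $\mathbb E\,2^\Xi\le2$. The Chernoff bound gives $c_0>0$ with

$$\Pr[Q_s(x)>2^{-(h_1-\eta)n}]\le e^{-c_0n},\qquad \Pr[Q_p(x)<2^{-(h_0+\eta)n}]\le e^{-c_0n}.\tag{5.2}$$

*Step 2: A sparse random subspace.* Take the checks of (F2) for this $\eta$. Let $\pi_1,\dots,\pi_{k_1}$ be independent random permutations of $[n]$, where $k_1>\ln4/(\Delta\eta)$. Put $\Gamma_i=\{\pi_1(i),\dots,\pi_{k_1}(i)\}$.

For sets $S,I$ with $|S|\ge\Delta n$ and $|I|\ge\eta n$, the probability that $S$ misses every $\Gamma_i$ with $i\in I$ is at most $(1-\Delta)^{\eta nk_1}<4^{-n}$. We can therefore fix permutations for which every set of size at least $\Delta n$ meets all but at most $\eta n$ of the $\Gamma_i$.

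Let $m=\lceil(1-h_1+3\eta)n\rceil$. For $i\le m$, choose independently a uniformly random vector $u_i$ supported in $\Gamma_i$. Let $\mathcal U$ consist of these vectors and the checks of (F2). Its weights and degrees are at most $k=k_0+k_1$. Since $h_1\ge8\eta$,

$$|\mathcal U|\le(1-h_1+4\eta)n+1\le n .\tag{5.3}$$

A nonzero $\xi$ of weight below $\Delta n$ is never in $W^\perp$. Any other nonzero $\xi$ meets at least $m-\eta n$ of $\Gamma_1,\dots,\Gamma_m$, and is orthogonal to each corresponding $u_i$ with probability $\frac12$. Thus

$$\Pr[\xi\in W^\perp]\le2^{-(1-h_1+2\eta)n}\qquad(\xi\ne0).\tag{5.4}$$

*Step 3: Proof of (a).* Obtain $Q_s'$ from $Q_s$ by setting to zero all values above $2^{-(h_1-\eta)n}$. Write $\widehat f(\xi)=\sum_xf(x)(-1)^{\xi\cdot x}$. By Cauchy–Schwarz and Parseval,

$$\bigl\|Q'_s*U_W-\|Q_s'\|_1U\bigr\|_1^2\le\sum_{\xi\in W^\perp\setminus\{0\}}\widehat{Q_s'}(\xi)^2,\qquad \sum_\xi\widehat{Q_s'}(\xi)^2\le2^{(1-h_1+\eta)n}.$$

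By (5.4), the first sum has expectation at most $2^{-\eta n}$ over $\mathcal U$. Using (5.2), we can fix $\mathcal U$ so that

$$\mathbb E_s\|Q_s*U_W-U\|_1\le\zeta_1:=2^{-\eta n/2}+2e^{-c_0n}.\tag{5.5}$$

Add independent uniform elements of $W$ to the $2K$ strings, and call the results $y^1,\dots,y^{2K}$. Their joint law is $\mathbb E\,\widetilde P_p^{\otimes2K}$. By (5.5), exchangeability and data processing, replacing $y^i$ by an independent uniform string changes the law of $(y^1,\dots,y^i)$ by at most $\zeta_1$ in $\ell_1$. Summing over $i$ bounds the left side of (a) by $2K\zeta_1$.

*Step 4: Proof of (b).* Define

$$A_p=\{x:Q_p(x)\ge2^{-(h_0+\eta)n}\}+W,\qquad B=\{x:H(x)>2^{-(1-\eta)n}\}.$$

By (5.3), $|A_p|\le2^{1+(1-3\eta)n}$. Also $U(B)\le2^{-\eta n}$. Now

$$1-d_{\rm TV}(\widetilde P_p,H)=\sum_x\min\{\widetilde P_p(x),H(x)\}\le\widetilde P_p(A_p^c)+\widetilde P_p(B)+H(A_p\setminus B).$$

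By (5.2) and (5.5), the three terms have expectations at most $e^{-c_0n}$, $2^{-\eta n}+\zeta_1$ and $2^{1-2\eta n}$. Both claims follow for a small enough $c_1$. ∎

### C. Average-case SQ and QPStat hardness

**Theorem 4 (Exponential hardness at exponentially small tolerance).** Fix $g,\delta>0$, an integer $K\ge1$, and either the spherical or the product ensemble. There are $k$ and $c>0$ such that, for all large $M$, the set $\mathcal U$ in Definition 3 can be chosen in either of two forms:

- **(i)** $N=M$, each jump operator acts on at most $k$ qubits, and each qubit is acted on by at most $k$ jump operators;
- **(ii)** the qubits lie on an $M\times M$ square lattice, two per site, and each jump operator acts on at most three qubits, on one site or two adjacent sites.

In both cases the following holds for every $t\ge3\ln M$, with $\zeta=e^{-cM}+e^{-t}$. Every $(\alpha,\beta)$-learner of $P_\theta$ or $E_\theta$ that has error $\epsilon\le1-\zeta$ and makes $K$-use queries of tolerance $\tau\ge\zeta$ satisfies

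$$q+1\ge\alpha\beta\,e^{cM}.$$

*Proof.* *Step 1: Reduction to independent rates.* Put $n=M-2$. We claim that the law of $(z_1,\dots,z_n)$ is at most $C\sqrt M$ times an i.i.d. law whose one-coordinate density does not depend on $M$. This is clear for the product ensemble.

For the spherical ensemble, let $\phi$ be the density of a centred Gaussian conditioned to exceed $-g/\delta$. By continuity we can choose its variance parameter so that $\phi$ has second moment 1. Let $f_l$ be the density of the sum of squares of $l$ independent samples from $\phi$. Since $\prod_{j\le M}\phi(z_j)$ is constant on the admissible part of the sphere, $(z_1,\dots,z_n)$ has density

$$\frac{f_2(M-\sum_{j\le n}z_j^2)}{f_M(M)}\prod_{j\le n}\phi(z_j).$$

Polar coordinates give $f_2\le\pi\|\phi\|_\infty^2$, and (F3) proves the claim.

*Step 2: The ideal output in case (i).* Apply Lemma 2 to the law of $p_j$ induced by this i.i.d. law. Add to $\mathcal U$ the unit vectors of the last two coordinates, and increase $k$ by one to count the single-qubit terms.

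Let $\widetilde P_\theta$ be the output law when every $u\in\mathcal U$ is added with probability exactly $\frac12$. It equals $\widetilde P_p$ followed by two uniform bits.

For $\varphi:(\mathbb F_2^n)^K\to[-1,1]$, put $\psi=\varphi-U^{\otimes K}[\varphi]$. Under the i.i.d. law, Lemma 2(a) gives

$$\mathbb E\bigl(\widetilde P_p^{\otimes K}[\psi]\bigr)^2=\mathbb E\,\widetilde P_p^{\otimes2K}[\psi\otimes\psi]\le4e^{-c_1n}.$$

Combine this with Step 1 and Lemma 2(b). For every $\varphi:X^K\to[-1,1]$ there is then a number $a(\varphi)$ such that, for every distribution $H$,

$$\mathbb E_\mu\bigl(\widetilde P_\theta^{\otimes K}[\varphi]-a(\varphi)\bigr)^2\le C\sqrt Me^{-c_1M},\qquad \mathbb E_\mu[1-d_{\rm TV}(\widetilde P_\theta,H)]\le C\sqrt Me^{-c_1M}.\tag{5.6}$$

*Step 3: The ideal output in case (ii).* Choose $A\in\mathbb F_2^{M\times M}$ whose kernel is the span of the set from Step 2. Denote the two qubits at site $(i,j)$, and their unit vectors, by $a_{ij}$ and $b_{ij}$. Mark the qubits $a_{1j}$. With $a_{M+1,j}=0$, let $\mathcal U'$ consist of the vectors

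$$b_{ij}+b_{i,j+1}\quad(j<M),\qquad a_{ij}+a_{i+1,j}+A_{ij}b_{ij}.$$

Define a linear map to $\mathbb F_2^M$ by $\Pi b_{ij}=\mathbf e_i$ and $\Pi a_{ij}=\sum_{l\ge i}A_{lj}\mathbf e_l$. It vanishes on $\mathcal U'$. Modulo $\operatorname{span}\mathcal U'$, every vector is a combination of the $b_{i1}$, and $\Pi$ is injective on such combinations. Hence $\ker\Pi=\operatorname{span}\mathcal U'$.

Suppose the flips of the marked bits form the string $x$. The ideal output for $\mathcal U'$ is then uniform on $\Pi^{-1}(Ax)$, and the ideal output of Step 2 is uniform on $A^{-1}(Ax)$. Each can be obtained from the other by a Markov kernel that does not depend on $\theta$. So (5.6) also holds for $\mathcal U'$.

*Step 4: The actual channel.* By (5.1), the value of any $K$-use query equals $P_\theta^{\otimes K}[\varphi]$ for some $\varphi:X^K\to[-1,1]$. There are at most $2M^2$ terms of rate one, so for large $M$

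$$\|P_\theta^{\otimes K}-\widetilde P_\theta^{\otimes K}\|_1\le2KM^2e^{-2t}\le e^{-t}.$$

Take $c=c_1/4$, and apply Markov's inequality to (5.6) at the thresholds $e^{-2cM}$ and $e^{-cM}$. For large $M$, the hypotheses of Lemma 1 hold with no hint, $\gamma_0=0$ and $\gamma_1=\gamma_2=e^{-cM}$. ∎

**Remark 1 (Physical interpretation).** For fixed rates, the single-qubit noise has too little entropy to fill the cosets of $W$. For unknown rates it has more than enough, even after $2K-1$ other runs have been seen. Taking $t=M$ gives Theorem 1. Already at $t=(\ln M)^2$, the bound holds for every inverse-polynomial tolerance.

### D. Optimality of the tolerance and the disorder strength

**Proposition 1 (A converse for every ensemble).** Suppose that $t\|\sum_j\theta_jG_j\|_\diamond\le L$ on $\Theta$, where $L\ge1$. Put

$$k=\bigl\lceil100\bigl(L+(LM^2)^{1/3}\bigr)\bigr\rceil,\qquad D=\binom{M+k}{k}.$$

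Let $2^{3-k}\le\epsilon\le1$. Then $O(M\ln(LD/\epsilon))$ SQ queries of tolerance $\tau=\epsilon/(10D^2)$ learn $P_\theta$ for every $\theta\in\Theta$. The same holds for $E_\theta$ with one-use queries.

*Proof.* Let $T_\theta$ denote $P_\theta$ with the $\ell_1$ norm, or $E_\theta$ with the diamond norm. In either case the norm is the maximum value of a query.

Iterate the Duhamel formula $k$ times around $\mathcal L_{\rm ref}$. All propagators are channels, so $T_\theta$ is within $\varrho=(eL/k)^k$ of a polynomial in $\theta$ of degree less than $k$. Its coefficients span a real space $\mathcal V$ of dimension at most $D$. Moreover,

$$D^2\varrho\le\bigl(e^3L(M+k)^2/k^3\bigr)^k\le2^{-k}.$$

Choose $\dim\mathcal V$ queries $\varphi_i$ whose restrictions to $\mathcal V$ have maximal absolute determinant. By Cramer's rule, $\max_i|\varphi_i(F)|\ge\|F\|/D$ for all $F\in\mathcal V$. With independent random signs, $\varphi=D^{-1}\sum_i\pm\varphi_i$ is again a query. It satisfies $|\varphi(F)|\ge\|F\|/D^2$ with probability at least $\frac12$.

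So if $\|T_\theta-T_{\theta'}\|>\epsilon$, then with probability at least $\frac12$ the two values of $\varphi$ differ by at least

$$(\epsilon-2\varrho)/D^2-2\varrho\ge5\tau.$$

By the Duhamel formula and a volume bound, $\{T_\theta:\theta\in\Theta\}$ contains a $\tau$-net of size at most $(1+2L/\tau)^M$. A union bound gives $O(M\ln(L/\tau))$ queries that separate, by $5\tau$, every pair of net points at distance above $\epsilon$.

Output any net point that matches all answers within $2\tau$. The net point nearest to $T_\theta$ qualifies, so the output is within $\epsilon+\tau\le2\epsilon$ of $T_\theta$ in norm. ∎

In Theorem 4 one may take $L=2\delta M$. For constant $\epsilon$, Proposition 1 learns every ensemble with $L=O(M)$ from $O(M^2)$ queries of tolerance $e^{-O(M)}$. If $L=o(M)$, tolerance $e^{-o(M)}$ suffices. In particular, for bounded directions and $w=\delta/M$, the time $t=\Omega(M)$ in Theorem 1 is necessary.

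## VI. Physically natural lattice ensembles

**Definition 4 (Lattice ensemble with random rates).** Place qubits on a finite subset of $\mathbb Z^\nu$, and let

$$\mathcal L(\theta)=\mathcal L_0+\sum_{j=1}^M(g+\theta_j)\mathcal D[J_j],\qquad\|J_j\|\le1.$$

Here $\mathcal L_0$ is a sum of GKSL generators, each of diamond norm at most $R$. Every term has support of diameter at most $R$, and every qubit lies in at most $R$ supports. The set $\Theta$ is defined by nonnegativity of the rates. We take $w\le g/2$ in the product ensemble and $w\le g/(4\sqrt{\ln M})$ in the spherical ensemble.

The input and the POVM are products over the qubits. An index $j$ is *visible* if some function $f_j:X\to[-1,1]$ of the outcomes on the support of $J_j$ satisfies

$$\bigl|\operatorname{Tr}\bigl[O_{f_j}\mathcal D[J_j](\rho_{\rm in})\bigr]\bigr|\ge b .$$

We require at least $bM$ visible indices.

For example, the chain of [CB26] has jump operators $\sigma_i^z$, $\sigma_i^\pm$, $\sigma_i^+\sigma_{i+1}^-$ and $\sigma_i^z\sigma_{i+1}^z$. With input $|1\cdots1\rangle$ and computational-basis measurement, every $\sigma_i^-$ is visible. So $b=1/5$ works for every $\mathcal L_0$.

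In this section $t\le T$, and constants may depend on $\nu,R,g,b,T$.

### A. Dimension-free derivative bounds

The first-derivative estimate below is the purification bound of noisy metrology [FI08, DKG12].

**Lemma 3 (Derivatives in the noise amplitudes).** Let $\Phi(a)=\exp\bigl(t(\mathcal L_0+\sum_ja_j^2\mathcal D[J_j])\bigr)$, and let dots denote derivatives in the direction $v$. Then

$$\|\dot\Phi\|_\diamond\le2\sqrt t\,|v|,\qquad\|\ddot\Phi\|_\diamond\le8t|v|^2.$$

For every state $\sigma$ and Hermitian $O$, also $|\operatorname{Tr}[O\dot\Phi(\sigma)]|\le2\sqrt t\,|v|\operatorname{Tr}[O^2\Phi(\sigma)]^{1/2}$.

*Proof.* Divide $[0,t]$ into steps of length $h$. In each step apply a fixed dilation of $e^{h\mathcal L_0}$. Then, for each $j$, take a fresh ancilla qubit and apply the isometry

$$V=\exp\bigl(a_j\sqrt h\,(J_j\otimes|1\rangle\langle0|-J_j^\dagger\otimes|0\rangle\langle1|)\bigr)(I\otimes|0\rangle).$$

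It implements $\mathrm{id}+ha_j^2\mathcal D[J_j]+O(h^2)$. As $h\to0$, the composed channels converge to $\Phi(a)$, and their analytic continuations converge locally uniformly in complex $a$. So their derivatives converge too, and it suffices to treat fixed $h$.

Number the isometries $V_1,V_2,\dots$. Each satisfies $V_l^\dagger\dot V_l=0$, $\|\dot V_l\|\le d_l$ and $\|\ddot V_l\|\le d_l^2$. Here $d_l$ is $\sqrt h|v_j|$ or zero, and $\sum_ld_l^2=t|v|^2=:B$.

Let $W_l=V_l\cdots V_1$, and let $W$ be the full product. The two terms of $\dot W_l=\dot V_lW_{l-1}+V_l\dot W_{l-1}$ have orthogonal ranges. By induction, $\|\dot W_l\|^2\le B$.

Let $S_l$ be the sum of the products in which two distinct factors are each differentiated once. Then $S_l=\dot V_l\dot W_{l-1}+V_lS_{l-1}$, and the same orthogonality gives $\|S_l\|^2\le B^2$. Hence $\|\ddot W\|\le2B+\sum_ld_l^2=3B$.

Differentiating $W(\cdot)W^\dagger$ once and twice gives the diamond-norm bounds $2\sqrt B$ and $6B+2B$. The last claim is Cauchy–Schwarz applied to $2\operatorname{Re}\operatorname{Tr}[W^\dagger O\dot W\sigma]$. ∎

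Put $a_j=\sqrt{g+\theta_j}$. On the region $\|\theta\|_\infty\le3g/4$, the chain rule and the inequality $O_f^2\le O_{f^2}$ give

$$\|\partial_vE_\theta\|_\diamond\le C|v|,\qquad\|\partial_v^2E_\theta\|_\diamond\le C|v|^2,\qquad|\partial_vP_\theta[f]|\le C|v|\,P_\theta[f^2]^{1/2}.\tag{6.1}$$

### B. Linear response of local observables

For visible $i$ and all $j$, let $\chi_{ij}=\partial P_\theta[f_i]/\partial\theta_j$.

**Lemma 4 (Local response forces a change in total variation).** If $\|\theta\|_\infty\le g/2$, then $|\chi v|^2\le C|v|\,\|\partial_vP_\theta\|_1$ for all $v$. In particular, $\|\chi\|_{\rm op}\le C$.

*Proof.* Put $\bar f_i=f_i-P_\theta[f_i]$, and let $S=\sum_iu_i\bar f_i$ with $|u|=1$. We first show that $P_\theta[S^4]\le C$.

Locate each index at a site of its support. For a quadruple of indices, let $\ell$ be the largest distance from one member to the nearest of the other three. Apply (F4) to that member, to the product of the other three, and to the product of all four, truncating at distance $\ell/3$. For large $\ell$ the truncated regions are disjoint, so the truncated expectation factorizes. Since each $\bar f_i$ has mean zero,

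$$|P_\theta[\bar f_{i_1}\bar f_{i_2}\bar f_{i_3}\bar f_{i_4}]|\le Ce^{-c\ell}.$$

Every member has a partner within distance $\ell$, so the quadruple splits into two pairs of diameter at most $2\ell$. Therefore

$$P_\theta[S^4]\le C\sum_{\ell\ge0}e^{-c\ell}\Bigl(\sum_{\operatorname{dist}(i,j)\le2\ell}|u_iu_j|\Bigr)^2\le C\sum_{\ell\ge0}e^{-c\ell}(1+\ell)^{2\nu}\le C.$$

Assume $\chi v\ne0$. Take $u=\chi v/|\chi v|$ and write $\dot P=\partial_vP_\theta$. By Cauchy–Schwarz,

$$|\chi v|^2=\dot P[S]^2\le\|\dot P\|_1\sum_xS(x)^2|\dot P(x)|.$$

The last sum is at most $C|v|$, by (6.1) with $f=S^2\operatorname{sign}\dot P$. The operator-norm bound follows from $\|\dot P\|_1\le C|v|$. ∎

**Lemma 5 (Visibility persists at most times).** For every $\eta'>0$ there is $c'>0$ with the following property. For every visible $j$ and every $\theta$ with $\|\theta\|_\infty\le g/2$, the set $\{t\in[0,T]:|\chi_{jj}|<c'\}$ has measure at most $\eta'$. Moreover, $|\chi_{jj}|\ge bt/2$ for $t\le t_0$, where $t_0>0$ depends only on $\nu,R,g,b$.

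*Proof.* Replace $\theta_j$ by $\theta_j+\omega$, with $\omega$ complex and $|\omega|\le1$, and call the generator $\mathcal L_\omega$. Each term of $\mathcal L_\omega^\dagger$ annihilates operators that act trivially on its support. Counting sequences of overlapping terms gives $\|(\mathcal L_\omega^\dagger)^nO_{f_j}\|\le C_0^nn!$, with $C_0=C_0(\nu,R,g)$. For real $t\ge0$, the Dyson series gives $\|e^{t\mathcal L_\omega^\dagger}\|\le e^{2t}$. Thus

$$\|e^{(t+s)\mathcal L_\omega^\dagger}O_{f_j}\|\le2e^{2t}\qquad\text{for complex }|s|\le1/(2C_0).$$

By Cauchy's estimate in $\omega$, the entire function $F(t)=\chi_{jj}$ obeys the same bound. It also has $F(0)=0$ and $|F'(0)|\ge b$. Taylor's theorem gives the short-time claim.

If the first claim failed, there would be such functions $F_n$ with $|F_n|<1/n$ on subsets of $[0,T]$ of measure above $\eta'$. By Montel's theorem, a subsequence converges uniformly near $[0,T]$. Its limit is analytic, has nonzero derivative at 0, and vanishes on a set of positive measure. This is impossible. ∎

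### C. Average-case complexity

**Theorem 5 (Unconditional hardness for lattice ensembles).** Fix $\nu,R,g,b,T$ and $\eta>0$. There are $c,C>0$ such that the following holds for every ensemble of Definition 4 with $M\ge C$, and every $0<\epsilon\le c\min(1,w\sqrt M)$.

For all $t\in[0,T]$ outside a set of measure at most $\eta$, every $(\alpha,\beta)$-learner of $P_\theta$ or $E_\theta$ that makes one-use queries of tolerance $\tau$ satisfies

$$q\ge\tfrac12(\alpha\beta-2\eta)\exp(cM\tau^2/\epsilon^2).$$

The exceptional set may depend on the ensemble and on $\epsilon$, but it does not meet $[\eta,t_0]$. Conversely, no queries are needed if $\epsilon\ge w\sqrt{Mt/g}$.

*Proof.* *Step 1: The hint.* Let $\rho_0=C_1\epsilon$, with $C_1$ chosen in Step 3. For small enough $c$, we have $\rho_0<\min(g/4,w\sqrt M)$. We write $\theta=Y+V$ as follows.

In the product ensemble, cut $[-w,w]^M$ into equal cubes of half-side $\rho/\sqrt M$, with $\rho\in[\rho_0/2,\rho_0]$. Let $Y$ be the centre of the cube containing $\theta$.

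In the spherical ensemble, put $\rho=\rho_0$. Let $Y$ be uniform on the sphere of radius $(w^2M-\rho^2)^{1/2}$, and let $V$ be uniform on the sphere of radius $\rho$ in $Y^\perp$. Then $Y+V$ is uniform on the sphere of radius $w\sqrt M$. By (F1), its law is within $2/M$ of $\mu$ in total variation, and $\|Y\|_\infty\le g/2$ except with probability $2/M$.

In both cases, given $Y$, the vector $V$ is symmetric, satisfies $|V|\le\rho$, and obeys the concentration inequality of (F1).

*Step 2: Good hints.* Apply Lemma 5 with $\eta'=\eta^2/2$, and decrease $c'$ so that $c'\le b\eta/2$. Let $j$ be a uniformly random visible index. Call $t$ exceptional if

$$\Pr\bigl[\|Y\|_\infty\le g/2,\ |\chi_{jj}(Y)|<c'\bigr]>\eta/2.$$

By Fubini and Markov, the exceptional times have measure at most $\eta$. By Lemma 5, they avoid $[\eta,t_0]$.

Fix any other $t$. Let $\mathcal G$ be the event that $\|Y\|_\infty\le g/2$ and that $|\chi_{jj}(Y)|\ge c'$ for at least half of the visible indices. By Markov's inequality, we may take $\gamma_0=\eta+4/M$ in Lemma 1.

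*Step 3: Distance from every hypothesis.* Condition on $Y=y$ in $\mathcal G$. For large $M$, Lemma 4 gives

$$\mathbb E|\chi V|^2\ge\frac{\rho^2}{3M}\Bigl(\sum_{i,j}\chi_{ij}^2-\|\chi\|_{\rm op}^2\Bigr)\ge c_2\rho^2.$$

Using Lemma 4 again, $\mathbb E\|\partial_VP_y\|_1\ge c_3\rho$. The constants $c_2,c_3>0$ do not depend on $C_1$. By the symmetry of $V$ and (6.1), every $H$ satisfies

$$\mathbb E\|P_{y+V}-H\|_1\ge\tfrac12\,\mathbb E\|P_{y+V}-P_{y-V}\|_1\ge c_3\rho-C\rho^2 .$$

Take $C_1=16/c_3$. For small enough $c$, the right side is at least $4\epsilon$. The function $V\mapsto\|P_{y+V}-H\|_1$ is $C$-Lipschitz, so (F1) gives $\gamma_1=2e^{-cM}$.

*Step 4: Queries.* By (6.1), the value of any one-use query is a $C$-Lipschitz function of $V$. Let $a_y(\varphi)$ be its conditional mean. Then (F1) gives $\gamma_2=2\exp(-cM\tau^2/\epsilon^2)$. For large $M$ we have $\gamma_0+\gamma_1\le2\eta$, and Lemma 1 proves the lower bound.

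*Step 5: The converse.* Since $|\sqrt{g+\theta_j}-\sqrt g|\le|\theta_j|/\sqrt g$, Lemma 3 gives

$$d_\diamond(E_\theta,E_0)\le\sqrt{t/g}\,|\theta|\le w\sqrt{Mt/g}.$$

So the learner may simply output $E_0$ or $P_0$. ∎

**Remark 2 (Relation to the Porter–Thomas mean assumption).** Take $w=\delta/M$ with $\delta,g,t$ constant. By Step 5, the mean distance from $P_\theta$ to its ensemble average is $O(M^{-1/2})$. So the hypothesis of [CB26] fails for these ensembles. Hardness at constant error begins at $\delta\asymp\sqrt M$. From that point on, the exponent in (1.1) is bounded, while the exponent in Theorem 5 is linear in $M$.

## VII. Linear-response rank and the sharp SQ exponent

The map $\theta\mapsto P_\theta$ extends real-analytically to $\mathbb R^M$. Let $r$ be the largest rank of its differential, taken along the sphere in the spherical ensemble. By analyticity, this rank is attained $\mu$-almost everywhere. In this section $C$ is absolute.

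### A. Two facts about subspaces of $\ell_1$

The first fact shows that the extensivity condition of [CB26] on the response vectors always holds after a linear change of parameters. It reflects the large Euclidean sections of subspaces of $L_1$ [FLM77].

**Lemma 6 (A hard Gaussian perturbation).** Every $r$-dimensional subspace $\mathcal V\subset\mathbb R^X$ admits a linear map $A:\mathbb R^r\to\mathcal V$ with $\|A\|_{2\to1}<1$ and $\mathbb E\|AZ\|_1>\frac34\sqrt r$, where $Z$ is standard Gaussian.

*Proof.* Take $A$ from (F5). Taking traces gives $\sum_x|a_x|=r$, so $\mathbb E\|AZ\|_1=\sqrt{2/\pi}\,r$. By Cauchy–Schwarz,

$$\|Av\|_1^2\le\Bigl(\sum_x|a_x|\Bigr)\sum_{a_x\ne0}\frac{\langle a_x,v\rangle^2}{|a_x|}=r|v|^2.$$

Now multiply $A$ by $0.97/\sqrt r$. ∎

For general norms, a version of the second fact with an extra logarithm in the exponent follows from Barvinok's polytope approximation [Bar14].

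**Lemma 7 (A small set of detecting queries).** Let $\mathcal V\subset\mathbb R^X$ have dimension $r$, and let $r^{-1/2}\le\lambda\le1$. There is a set $\mathcal Q$ of at most $Cr^3e^{Cr\lambda^2}$ SQ queries such that $\max_{\varphi\in\mathcal Q}\langle\varphi,f\rangle\ge\frac\lambda8\|f\|_1$ for all $f\in\mathcal V$.

*Proof.* Take $S$ from (F6). For $\sigma\in\{\pm1\}^m$, the functional $f\mapsto\langle\sigma,Sf\rangle$ has norm at most 1 on $\mathcal V$. By Hahn–Banach it extends to an SQ query.

Fix $f$ with $\|f\|_1=1$. Bias the signs independently so that $\mathbb E\sigma_i=\lambda\operatorname{sign}(Sf)_i$. Then $\langle\sigma,Sf\rangle$ has mean at least $\lambda/2$ and is at most 1. So it is at least $\lambda/4$ with probability at least $\lambda/4$.

The density of the biased law has second moment at most $(1+\lambda^2)^m$ under the uniform law. By Cauchy–Schwarz, the same event has probability at least $(\lambda/4)^2e^{-m\lambda^2}$ for uniform signs.

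The unit sphere of $\mathcal V$ has a $\lambda/8$-net of size at most $(17/\lambda)^r$. By a union bound, $Cr\lambda^{-2}\ln(17/\lambda)e^{m\lambda^2}$ uniform sign vectors reach the value $\lambda/4$ at every net point with positive probability. Their queries form the required set. ∎

### B. Matching bounds

**Theorem 6 (SQ complexity of every ensemble at high accuracy).** Take any ensemble of Definition 1, with any time, input and POVM, and suppose $r\ge1$. Fix $\kappa\in(0,\frac1{16}]$, $\alpha\in(0,1]$ and $\beta\in(0,1)$. For all sufficiently small $\epsilon$, the least number $q$ of SQ queries of tolerance $\tau=\kappa\epsilon$ used by an $(\alpha,\beta)$-learner of $P_\theta$ satisfies

$$\Bigl(\frac{\alpha\beta}4-e^{-r/128}\Bigr)e^{r\kappa^2/128}\le q\le Cr^3e^{Cr\kappa^2}.$$

*Proof.* In the spherical case, use stereographic coordinates. In both cases $\mu$ then has a density on a Euclidean space.

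*Step 1: The hint.* At each point $y$ of rank $r$, choose a matrix $B_y$ such that $A_y=(dP_y)B_y$ satisfies the inequalities of Lemma 6. These inequalities are strict, so we can take the first suitable matrix in a fixed enumeration of the rational matrices. Then $B_y$ is measurable and takes countably many values.

Let $Y\sim\mu$, let $Z$ be an independent standard Gaussian vector, and put

$$\theta=Y+sB_YZ,\qquad s=4\epsilon/\sqrt r .$$

On each level set of $B_y$, this convolves the restriction of $\mu$ with a shrinking Gaussian. Translations are continuous in $L^1$, so the law of $\theta$ tends to $\mu$ in total variation as $\epsilon\to0$.

Let $\mathcal G$ be the event that $\theta\in\Theta$ and $\|P_\theta-P_Y-sA_YZ\|_1\le\tau/2$. For each $(Y,Z)$ this remainder is $O(s^2)$, while $\tau$ is proportional to $s$. So $\Pr[\mathcal G]\to1$, and for small $\epsilon$ we may take $\gamma_0=\alpha\beta/2$ in Lemma 1.

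*Step 2: The lower bound.* Put $a_y(\varphi)=P_y[\varphi]$. On $\mathcal G$, this answer is invalid only if $s|\langle\varphi,A_yZ\rangle|>\tau/2$. The inner product is a centred Gaussian of variance at most 1. Hence we may take $\gamma_2=2e^{-r\kappa^2/128}$.

For any $H$, the function $Z\mapsto\|P_y+sA_yZ-H\|_1$ is $s$-Lipschitz. By the symmetry of $Z$, its mean is at least $s\,\mathbb E\|A_yZ\|_1\ge3\epsilon$. On $\mathcal G$, the inequality $d_{\rm TV}(P_\theta,H)\le\epsilon$ forces this function to be at most $5\epsilon/2$. By (F1) we may take $\gamma_1=e^{-r/128}$. Lemma 1 now gives the lower bound.

*Step 3: Locating an almost flat piece.* For the upper bound, put $\lambda=\max(16\kappa,r^{-1/2})$. By the constant rank theorem, each point of rank $r$ has a neighbourhood whose image is an embedded $r$-dimensional manifold. Shrink it so that every difference $f$ of two image points lies within $\frac\lambda{32}\|f\|_1$ of one fixed tangent space.

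Countably many such pieces carry the law of $P_\theta$. By inner regularity, there are finitely many disjoint compact sets $\mathcal K_i$, each inside one piece, with total probability at least $\beta$.

We identify the index $i$ by a generic projection, as in [SYC91]. The set $\bigcup_{i\ne l}(\mathcal K_i-\mathcal K_l)$ is compact and avoids 0. It can be covered by $O(\varrho^{-2r})$ balls of radius $\varrho$ centred in it. A Gaussian linear map to $\mathbb R^{2r+1}$ sends a given centre within $O(\varrho)$ of 0 with probability $O(\varrho^{2r+1})$. Restricting to maps of bounded norm and letting $\varrho\to0$ shows that the map almost surely has no zero on the set.

After rescaling, the coordinates of such a map are $2r+1$ SQ queries. By compactness, their answers determine $i$ once $\tau$ is small enough.

*Step 4: Learning within the piece.* Ask the queries of Lemma 7 for the tangent space of the piece containing $\mathcal K_i$. Every difference $f$ of two points of $\mathcal K_i$ satisfies

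$$\max_{\varphi\in\mathcal Q}\langle\varphi,f\rangle\ge\Bigl(\frac\lambda8\Bigl(1-\frac\lambda{32}\Bigr)-\frac\lambda{32}\Bigr)\|f\|_1\ge\frac\lambda{16}\|f\|_1 .$$

Output any distribution in $\mathcal K_i$ that matches all answers within $\tau$. If $P_\theta\in\mathcal K_i$, one exists, and it differs from $P_\theta$ by at most $2\tau$ on each query. Its total variation error is therefore at most $16\tau/\lambda\le\epsilon$. The total number of queries is at most $Cr^3e^{Cr\kappa^2}$. ∎

**Remark 3 (Sharpness of the lattice bound).** Since $r\le M$, Theorem 6 shows that the exponent $M\tau^2/\epsilon^2$ in Theorem 5 is optimal up to a constant factor for learning $P_\theta$, among bounds that hold for all small $\epsilon$.
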